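# Termination and iteration bounds for the Fletcher–Zanghirati binary separation algorithm

Claude

*Autonomous unpublished manuscript*

Fletcher and Zanghirati proposed an SQP-like algorithm for finding a hyperplane of greatest margin for $m$ labelled points in $\mathbb R^n$. They proved that the margin increases at every step. They also observed finite termination, and left its proof open. We prove that in exact arithmetic the algorithm always terminates at a KT point, after a number of steps bounded in terms of $m$, $n$ and the trust-region radius alone.

The algorithm solves linear programs while the margin is non-positive, and our bound for these steps is exponential. Once the margin is positive it solves quadratic programs, and we determine the worst case for these steps almost exactly. For a fixed radius, convergence is cubic after $O(\log\log n)$ of them, with absolute constants and no non-degeneracy assumption. The global solution is reached after $O(mn\log n)$ of them for arbitrary real data, and $\Omega(mn)$ can be required when $2\le n\le m$. For $L$-bit integer data in fixed dimension $n\ge2$, the worst-case number is $\log_3L+O(1)$.

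**CONTENTS**

1. Introduction
2. The standard problem and the algorithm
3. KT conditions and the LP steps
4. Cubic convergence
5. The number of QP steps
6. Worst-case examples
7. Additional issues
8. Conclusion

References

## 1. Introduction

This paper concerns the separation of points $v_1,\dots,v_m\in\mathbb R^n$ carrying labels $a_i=\pm1$, where both labels occur. A hyperplane of greatest margin is a solution of the *standard problem*

$$
\text{SP:}\qquad \underset{w,b,h}{\text{maximize}}\ \ h\quad\text{subject to}\quad a_i(w^Tv_i+b)\ge h\ \ (i=1,\dots,m),\quad w^Tw=1. \tag{1.1}
$$

The optimal value $h_*$ is positive exactly when the two classes are strictly separable. Fletcher and Zanghirati (2010) solve (1.1) by a form of sequential quadratic programming (SQP) with a fixed trust-region radius $\Delta$, rescaling each iterate to keep it feasible. Their Theorem 4.1 states that the margin $h_k$ increases strictly until the algorithm stops. It gives no rate, and does not show that the algorithm stops, although it did so in their experiments.

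Section 2 describes the algorithm. A step solves a linear program if $h_k\le0$ and a quadratic program if $h_k>0$, and we speak of *LP steps* and *QP steps*. In Section 3 we bound the number of LP steps, and show that a terminal point is a KT point, which is a global solution if its margin is non-negative.

In Section 4 we quantify the increase in the margin. For example, if $h_k>0$ and $\Delta\ge1$ then

$$
h_*^2-h_{k+1}^2\le(h_*-h_k)^2 .
$$

We then show that after a short initial stage the convergence of the QP steps is cubic.

Section 5 contains the main result, Theorem 5.3. With $\nu=\min\{m,n\}$, the number of QP steps is at most

$$
\kappa+2+2m\nu(11+\log_2\nu),
$$

and for integer data of modulus at most $2^L$ it is also at most

$$
\kappa+2+\big\lceil\log_3\big(\nu(L+\log_24n)\big)\big\rceil .
$$

Here $\kappa$ depends only on $n$ and $\Delta$. It equals $9$ for the value $\Delta=10^5$ used by Fletcher and Zanghirati and any $n\le10^9$. In Section 6 we show that, for $n\ge2$, the term in $m\nu$ is sharp up to a factor $O(\log\nu)$, and that the base $3$ is best possible. Sections 7 and 8 discuss the starting point and the questions that remain.

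Earlier termination results concern iterations made up of linear programs. Takeda and Sugiyama (2008) prove finite termination of such a method for the extended $\nu$-SVM, and Felzenszwalb, Klivans and Paul (2021) observe it for iterated linear optimization over a polytope. Our treatment of LP steps with an inactive trust region is a version of their argument that only finitely many faces are available. The QP steps need a different argument, because their solutions vary continuously with the iterate. Classical SQP theory (see Fletcher 1987) gives local quadratic convergence under regularity assumptions, with constants that depend on the problem. The cubic rate found here resembles that of the Rayleigh quotient iteration (Parlett 1974), which also normalizes its iterate and re-estimates the multiplier.

The model for an iteration bound independent of the numerical data is the analysis of Newton's method for fractional combinatorial optimization by Radzik (1998); see also Dadush, Koh, Natura and Végh (2020). That analysis uses a lemma of Goemans, which limits the length of a geometrically decreasing sequence of signed sums of the data. Our quantities are nonlinear in the data. We replace the lemma by a pigeonhole argument of the kind used by Strassen (1974) to show that polynomials with rapidly growing coefficients are hard to compute. Our lower bound adapts the grouping and rescaling of edges by which Kwan, Sauermann and Zhao (2022) show that a cyclic $K$-gon has extension complexity $O(\sqrt K)$. We prove the versions that we need.

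We know of no earlier termination proof or iteration bound for this algorithm. The key to our analysis is to measure progress by the distance from a fixed optimal point to the face exposed by the current iterate. This distance decreases very rapidly. It is also determined by a rational function of low degree in the data, however many steps have been taken.

### Notation

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and calligraphic letters denote sets. We fix $\Delta>0$ and write

$$
\lambda=\min\{1,\Delta\},\qquad \nu=\min\{m,n\}.
$$

All subproblems are solved exactly. Our bounds count steps, not the arithmetic within a step.

## 2. The standard problem and the algorithm

Let $\mathcal P$ and $\mathcal M$ be the sets of indices with labels $+1$ and $-1$, and let

$$
\mathcal C=\operatorname{conv}\{\tfrac12(v_i-v_j): i\in\mathcal P,\ j\in\mathcal M\}.
$$

For fixed $w$, the largest $h$ that satisfies the inequalities in (1.1) for some $b$ is

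$$
\phi(w)=\tfrac12\Big(\min_{i\in\mathcal P}w^Tv_i-\max_{j\in\mathcal M}w^Tv_j\Big)=\min_{z\in\mathcal C}w^Tz. \tag{2.1}
$$

Thus the SP maximizes the concave, positively homogeneous function $\phi$ over the unit sphere.

An index is *active* at $w$ if it attains the minimum over $\mathcal P$ or the maximum over $\mathcal M$ in (2.1). The superdifferential of $\phi$ at $w$ is the face

$$
\mathcal F(w)=\{z\in\mathcal C: w^Tz=\phi(w)\}.
$$

This is the convex hull of the points $\frac12(v_i-v_j)$ with $i$ and $j$ active, so there are at most $2^m$ such faces.

If $h_*>0$, let $z_*\neq0$ be the point of least norm in $\mathcal C$. We have $\phi(w)\le w^Tz_*$ for all $w$, and $z_*^Tz\ge\|z_*\|^2$ on $\mathcal C$. This gives the well-known fact that $h_*=\|z_*\|$, and that $w_*=z_*/h_*$ is the unique optimal normal.

We now state the algorithm, eliminating $b$ and $h$ from subproblem (4.8) of Fletcher and Zanghirati (2010). It starts from any unit vector $w_0$. Given $w_k$, put $h_k=\phi(w_k)$ and $\pi_k=\max\{h_k,0\}$, and consider

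$$
\underset{w\in\mathcal W_k}{\text{maximize}}\quad\psi_k(w)=\phi(w)-\tfrac12\pi_k\|w\|^2,\qquad
\mathcal W_k=\{w: w_k^Tw=1,\ \|w-w_k\|_\infty\le\Delta\}. \tag{2.2}
$$

As in their Remark 4.2, the algorithm terminates if $w_k$ solves (2.2). Otherwise it takes a *step*: it selects any solution $w^\circ$ and sets

$$
t_k=\|w^\circ\|,\qquad w_{k+1}=w^\circ/t_k .
$$

Then

$$
\phi(w^\circ)=t_kh_{k+1},\qquad t_k^2=1+\|w^\circ-w_k\|^2\le1+n\Delta^2. \tag{2.3}
$$

We shall use their Theorem 4.1, which states that $h_{k+1}>h_k$ at every step. In particular, all LP steps precede all QP steps. We call a step *short* if $\|w^\circ-w_k\|_\infty<\Delta$, and *long* otherwise.

## 3. KT conditions and the LP steps

If a solution $w^\circ$ of (2.2) satisfies $\|w^\circ-w_k\|_\infty<\Delta$, its optimality condition is

$$
z=\pi_kw^\circ+\mu w_k\qquad\text{for some } z\in\mathcal F(w^\circ),\ \mu\in\mathbb R. \tag{3.1}
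$$

At termination we may take $w^\circ=w_k$, and the scalar product of (3.1) with $w_k$ gives $z=h_kw_k$. By the description of $\mathcal F(w_k)$, there are multipliers $x_i\ge0$, supported on the active indices, with

$$
\sum_ix_ia_iv_i=h_kw_k,\qquad\sum_ia_ix_i=0,\qquad\sum_ix_i=1 .
$$

These are the KT conditions of the SP. If $h_k\ge0$, every unit vector $w$ satisfies $\phi(w)\le w^Tz\le h_k$. Hence *a terminal point is a KT point, and it is a global solution if its margin is non-negative.*

**Theorem 3.1.** The number of LP steps is at most $2^m+(1+3/\lambda)^n+2$.

**Remark 3.2.** The LP solutions need not be unique or basic, and the trust region may be active.

*Proof.* By monotonicity, at most two LP steps have $h_{k+1}\ge0$. We count the steps with $h_{k+1}<0$.

First consider a short step. By (3.1), $z=\mu w_k\in\mathcal F(w_{k+1})$, and $\mu=z^Tw^\circ=\phi(w^\circ)$. Since $w_k$ does not solve (2.2), we have $h_k<\mu<0$. The face $\mathcal F(w_{k+1})$ also lies in the hyperplane $w_{k+1}^Tz=h_{k+1}$. Therefore

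$$
|h_{k+1}|\le\operatorname{dist}\big(0,\mathcal F(w_{k+1})\big)<|h_k| .
$$

These intervals are disjoint for different $k$. Different short steps therefore give different faces, and there are at most $2^m$ of them.

Next consider a long step, and put $\gamma=(1+\Delta^2)^{-1/2}$. By (2.3), $t_k\ge1/\gamma$. Suppose that a later iterate $w_j$ has $c=w_k^Tw_j>\gamma$. Then $\|w_j/c-w_k\|^2=c^{-2}-1<\Delta^2$, so $w_j/c\in\mathcal W_k$ and

$$
t_kh_{k+1}\ge h_j/c\ge h_{k+1}/c .
$$

As $h_{k+1}<0$, this gives $t_k\le1/c<1/\gamma$, a contradiction. Hence every $j>k$ satisfies

$$
\|w_j-w_k\|^2\ge2(1-\gamma)\ge1-\gamma^2\ge\lambda^2/2 .
$$

The balls of radius $\lambda/3$ about the iterates at which these long steps start are thus disjoint. They lie in a ball of radius $1+\lambda/3$, so by comparing volumes there are at most $(1+3/\lambda)^n$ of them. □

## 4. Cubic convergence

Suppose now that some iterate has positive margin, and renumber so that the first such iterate is $w_0$. Multiplying the data by a positive constant does not change the $w_k$, so in this section we take $h_*=1$. Then

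$$
w_*\in\mathcal C,\qquad w_*^Tz\ge1\quad\text{for all }z\in\mathcal C. \tag{4.1}
$$

Subproblem (2.2) now has a unique solution. If the algorithm terminates we continue the sequence as a constant, with $w^\circ=w_k$ and $t_k=1$.

### 4.1. The increase in the margin

**Lemma 4.1.** For every $k\ge0$,

$$
h_{k+1}\ge t_kh_k,\qquad t_kh_{k+1}\ge\lambda,\qquad h_{k+1}^2\ge h_k^2+2\lambda h_k(1-h_k). \tag{4.2}
$$

*Proof.* The function $\psi_k$ is strongly concave with modulus $h_k$, so

$$
\psi_k(w^\circ)\ge\psi_k(w_k)+\tfrac12h_k\|w^\circ-w_k\|^2 .
$$

By (2.3) this reads $t_kh_{k+1}\ge h_kt_k^2$, which is the first inequality.

Let $c=w_k^Tw_*$ and $w=(1-\lambda c)w_k+\lambda w_*$. Then $w_k^Tw=1$ and $\|w-w_k\|^2=\lambda^2(1-c^2)$, so $w\in\mathcal W_k$. Concavity and homogeneity give $\phi(w)\ge(1-\lambda c)h_k+\lambda$. Since $c+\frac12\lambda(1-c^2)\le1$, we obtain

$$
t_kh_{k+1}-\tfrac12h_kt_k^2\ \ge\ \psi_k(w)\ \ge\ \tfrac12h_k+\lambda(1-h_k).
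$$

As $t_k\ge1$, this gives $t_kh_{k+1}\ge h_k+\lambda(1-h_k)\ge\lambda$. The left side is also at most $h_{k+1}^2/(2h_k)$, which gives the third inequality. □

If $h_k=1$, the first inequality forces $t_k=1$. Together with Section 3, this shows that the algorithm terminates at $w_k$ if and only if $w_k=w_*$.

Define $\kappa=1+J+J'$, where

$$
J=\lceil\log_2\log_2(2+n\Delta^2)\rceil,\qquad
J'=\begin{cases}2,&\Delta\ge1,\\ \lceil2\Delta^{-1}\ln(32\Delta^{-2})\rceil,&\Delta<1.\end{cases} \tag{4.3}
$$

**Lemma 4.2.** If $k\ge\kappa$ then $1-h_k\le\lambda^2/32$.

*Proof.* By (2.3) and (4.2), $h_1/\lambda\ge(2+n\Delta^2)^{-1/2}$ and $(h_{k+1}/\lambda)^2\ge h_k/\lambda$. Hence $h_{1+J}\ge\lambda/\sqrt2$.

If $\lambda=1$, then $1-h_{k+1}\le1-h_{k+1}^2\le(1-h_k)^2$. Two more steps reduce the error below $0.3^4<1/32$.

If $\lambda<1$ and $h_k\ge\lambda/4$, the last inequality in (4.2) implies $h_{k+1}\ge h_k+\frac12\lambda(1-h_k)$. So $J'$ more steps reduce the error to at most $e^{-\lambda J'/2}\le\lambda^2/32$. □

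### 4.2. The distance to the active face

We measure the error by

$$
s_k=\|w_k-w_*\|,\qquad\delta_k=\operatorname{dist}\big(w_*,\mathcal F(w_k)\big),\qquad\rho_k=(s_k^2+\delta_k^2)^{1/2}.
$$

If $z'$ is the point of $\mathcal F(w_k)$ nearest to $w_*$, then (4.1) gives

$$
0\le w_k^Tw_*-h_k=w_k^T(w_*-z')\le(w_k-w_*)^T(w_*-z')\le s_k\delta_k. \tag{4.4}
$$

Since $w_k^Tw_*=1-\frac12s_k^2$, it follows that

$$
\tfrac12s_k^2\le1-h_k\le\tfrac12s_k^2+s_k\delta_k\le\rho_k^2. \tag{4.5}
$$

**Theorem 4.3.** If $1-h_k\le\lambda^2/32$, then $\|w^\circ-w_k\|<\Delta$, $\rho_{k+1}\le1/124$, and

$$
\rho_{k+1}\le2s_k^2\delta_k\le\min\{\rho_k^3,\ \rho_k\delta_k\}. \tag{4.6}
$$

Consequently, for all $j\ge0$,

$$
1-h_{\kappa+1+j}\le\rho_{\kappa+1+j}^2<2^{-13\cdot3^j}. \tag{4.7}
$$

**Remark 4.4.** We have $\delta_k=0$ exactly when the active set at $w_k$ contains the support of an optimal multiplier vector. Fletcher and Zanghirati found that locating the correct active set need not end the iteration. Under the hypothesis of the theorem, at most one further step is needed.

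*Proof.* By (4.2), $t_k\le1/h_k$. Hence

$$
\|w^\circ-w_k\|^2\le h_k^{-2}-1\le2(1-h_k)/h_k^2<\Delta^2,
$$

and (3.1) holds with $\pi_k=h_k$. Its scalar products with $w_k$ and with $w^\circ$ give

$$
\mu=w_k^Tz-h_k\ge0,\qquad\mu=t_kh_{k+1}-h_kt_k^2\le t_k-h_kt_k^2\le1-h_k. \tag{4.8}
$$

The last inequality uses $t_k\ge1$ and $h_k\ge\frac12$.

Put $p=z-w_*$ and $q=h_kw^\circ-(1-\mu)w_*$. By (3.1), $p-q=\mu(w_k-w_*)$. We have $p^Tw^\circ\le0$, because $z\in\mathcal F(w^\circ)$ and $w_*\in\mathcal C$. We also have $p^Tw_*\ge0$ by (4.1). Thus $p^Tq\le0$, and

$$
\|p\|^2+\|q\|^2\le\mu^2s_k^2. \tag{4.9}
$$

Now $\|p\|\ge\delta_{k+1}$. Also, since $w^\circ=t_kw_{k+1}$ and $1-\mu\ge h_k$,

$$
\|q\|^2=\big(h_kt_k-(1-\mu)\big)^2+h_kt_k(1-\mu)s_{k+1}^2\ge h_k^2s_{k+1}^2 .
$$

Therefore

$$
\rho_{k+1}\le\mu s_k/h_k. \tag{4.10}
$$

By (4.5), $s_k\le\frac14$, and by (4.8), $\mu/h_k\le\frac1{31}$. Hence $\rho_{k+1}\le1/124$.

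Next, (4.8), (4.9) and (4.4) give

$$
\mu=w_k^Tp+(w_k^Tw_*-h_k)\le\mu s_k+s_k\delta_k,
$$

so $\mu\le\frac43s_k\delta_k$. Substitution in (4.10) proves the first inequality of (4.6). The second follows from $2s_k\delta_k\le\rho_k^2$, $s_k\le\rho_k$ and $2s_k\le1$. Finally, (4.7) follows from Lemma 4.2, (4.5), (4.6) and $124^2>2^{13}$. □

## 5. The number of QP steps

For real data a non-zero $\delta_k$ can be arbitrarily small, so the rate (4.7) does not by itself bound the number of steps in terms of $m$ and $n$. We show that one data set can produce only a limited number of such widely separated values.

The *length* of a polynomial is the sum of the moduli of its coefficients. It is subadditive and submultiplicative. Let $V$ be the $n\times m$ matrix of data points, now without any rescaling.

**Lemma 5.1.** Let $h_*>0$ and let $\mathcal F$ be a non-empty face of $\mathcal C$. There are integer polynomials $P,Q$ in the entries of $V$, of degree at most $10\nu$ and length at most $(4n)^{13\nu}$, such that at the given data $Q(V)>0$ and

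$$
\operatorname{dist}(z_*,\mathcal F)^2/\|z_*\|^2=P(V)/Q(V). \tag{5.1}
$$

*Proof.* The affine hull of a face of $2\mathcal C$ has the form $c+\operatorname{range}B$. Here $c$ is a vector $v_i-v_j$, and $B$ has $r\le\nu$ independent columns, each a difference of two such vectors. Put

$$
\beta=\det(B^TB)>0,\qquad\Pi=\beta I-B\operatorname{adj}(B^TB)B^T,
$$

with $\beta=1$ and $\Pi=I$ if $r=0$. Then $\Pi/\beta$ is the orthogonal projector onto $(\operatorname{range}B)^\perp$.

The projection of a point onto a polytope is also its projection onto the affine hull of some face. Hence $2z_*=\Pi_*c_*/\beta_*$ for one face of $2\mathcal C$, and $\operatorname{dist}(2z_*,2\mathcal F)=\|\Pi(2z_*-c)\|/\beta$ for another. So (5.1) holds with

$$
P=\|\Pi(\Pi_*c_*-\beta_*c)\|^2,\qquad Q=\beta^2\|\Pi_*c_*\|^2 .
$$

Both have degree at most $8\nu+2\le10\nu$.

Let $\Gamma=(4n)^{2\nu}$. The entries of $c$, $B$ and $B^TB$ have lengths at most $2$, $4$ and $16n$. Thus $\beta$ and the entries of $B\operatorname{adj}(B^TB)B^T$ have length at most $r!(16n)^r\le\Gamma$, and the entries of $\Pi$ have length at most $2\Gamma$. The lengths of $P$ and $Q$ are then at most $144n^5\Gamma^4\le(4n)^{13\nu}$. □

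For $\mathcal F=\mathcal F(w_k)$, the left side of (5.1) is $\delta_k^2$. The next lemma is the pigeonhole argument mentioned in the introduction.

**Lemma 5.2.** Let $P_j,Q_j$ $(j=1,\dots,K)$ be integer polynomials in $N$ variables, of degree at most $D$ and length at most $H$. Suppose that at some $x\in\mathbb R^N$ the numbers $r_j=P_j(x)/Q_j(x)$ are defined and satisfy

$$
0<r_j\le\tfrac12r_1r_2\cdots r_{j-1},\qquad j=1,\dots,K, \tag{5.2}
$$

where an empty product is $1$. Then

$$
2^K\le\binom{KD+N}{N}K\log_2(6H). \tag{5.3}
$$

*Proof.* For $\mathcal S\subseteq\{1,\dots,K\}$ put

$$
r_{\mathcal S}=\prod_{j\in\mathcal S}r_j,\qquad M_{\mathcal S}=\prod_{j\in\mathcal S}P_j\prod_{j\notin\mathcal S}Q_j .
$$

Let $j$ be the largest index at which two sets $\mathcal S,\mathcal S'$ differ, say $j\in\mathcal S$. Since all $r_i<1$, we have $r_{\mathcal S}/r_{\mathcal S'}\le r_j/(r_1\cdots r_{j-1})\le\frac12$. Thus each of the $2^K$ numbers $r_{\mathcal S}$ exceeds the sum of all the smaller ones, and their $2^{2^K}$ subset sums are distinct.

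Since $M_{\mathcal S}(x)=r_{\mathcal S}\prod_jQ_j(x)$, the subset sums of the polynomials $M_{\mathcal S}$ are also distinct. Each has degree at most $KD$, and so is determined by $\binom{KD+N}N$ coefficients. Each coefficient is an integer of modulus at most $(2H)^K$, and so has at most $(6H)^K$ possible values. Comparing the two counts and taking logarithms gives (5.3). □

**Theorem 5.3.** For any data, any unit vector $w_0$, any $\Delta>0$ and any choice among the solutions of (2.2), the algorithm terminates at a KT point of the SP. This point is a global solution if some iterate has $h_k\ge0$. With $\kappa$ as in (4.3), the number of QP steps is at most

$$
\kappa+2+2m\nu(11+\log_2\nu). \tag{5.4}
$$

If the entries of $V$ are integers of modulus at most $2^L$, where $L\ge0$, it is also at most

$$
\kappa+2+\big\lceil\log_3\big(\nu(L+\log_24n)\big)\big\rceil. \tag{5.5}
$$

**Remark 5.4.** Neither bound involves the starting point or the size of $h_*$. Together with Theorem 3.1, (5.4) bounds the total number of steps in terms of $m$, $n$ and $\Delta$.

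*Proof.* By Section 3 it suffices to prove (5.4) and (5.5). We may assume that some iterate has positive margin, and we number the iterates as in Section 4. If $k\ge\kappa$ and $\delta_k=0$, then (4.6) gives $w_{k+1}=w_*$, so at most $k+1$ QP steps are taken.

Suppose that $\delta_{\kappa+1},\dots,\delta_{\kappa+K}$ are all positive. Repeated use of $\rho_{k+1}\le\rho_k\delta_k$ gives

$$
\delta_{\kappa+j}\le\rho_{\kappa+j}\le\tfrac1{124}\,\delta_{\kappa+1}\cdots\delta_{\kappa+j-1},
$$

so the numbers $r_j=\delta_{\kappa+j}^2$ satisfy (5.2).

The data lie in a subspace of dimension $\nu$, and the left side of (5.1) can be computed in orthonormal coordinates for that subspace. By Lemma 5.1 we may therefore apply Lemma 5.2 with

$$
N=m\nu,\qquad D=10\nu,\qquad H=(4\nu)^{13\nu}.
$$

We claim that $\theta=K/N$ is at most $2(11+\log_2\nu)$, and may assume that $\theta\ge1$. As $N\ge2\nu$,

$$
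\binom{KD+N}N\le\big(e(10\theta\nu+1)\big)^N\le(30\theta\nu)^N,\qquad K\le(2\theta)^N,\qquad\log_2(6H)\le29\nu^2\le6^N .
$$

Taking $N$th roots in (5.3) gives $2^\theta\le360\nu\theta^2$. Since $\theta^2\le5\cdot2^{\theta/2}$ for all $\theta>0$, we obtain $2^{\theta/2}\le1800\nu<2^{11}\nu$, which proves the claim. Hence $\delta_k=0$ for some $k$ with $\kappa<k\le\kappa+1+2m\nu(11+\log_2\nu)$, and (5.4) follows.

For integer data we apply Lemma 5.1 in the original coordinates. If $\delta_k\ne0$, then

$$
\delta_k^2\ge1/Q(V)\ge2^{-13\nu(L+\log_24n)} .
$$

By (4.7), $\delta_{\kappa+1+j}=0$ as soon as $3^j\ge\nu(L+\log_24n)$. This proves (5.5). □

## 6. Worst-case examples

Any polytope can serve as $\mathcal C$: place one minus point at the origin, and plus points at twice the points generating the polytope. We first find polygons on which many steps are taken. We then realize such a polygon as a section of a polytope with far fewer vertices.

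Let $\tau_0$ be the largest power of $2$ not exceeding $\lambda/16$, and put

$$
\tau_{k+1}=\tau_k^3/16,\qquad\text{so that}\qquad\tau_k=4(\tau_0/4)^{3^k}. \tag{6.1}
$$

### 6.1. A problem in the plane

Write points of the plane as $(g,u)$. We consider convex polygons $\mathcal E$ such that

$$
0\in\mathcal E\subseteq\{(g,u):4g\ge u^2\},\qquad(\tfrac12\tau_k^2,\pm\tau_k)\in\mathcal E\quad(k=0,\dots,K). \tag{6.2}
$$

For $\mathcal C=(1,0)+\mathcal E$ we have $h_*=1$ and $w_*=(1,0)$.

**Lemma 6.1.** Let (6.2) hold, and let $w_0$ be the unit vector along $(1+\tau_0^2,-2\tau_0)$. Then every step is a short QP step, and $1-h_k\ge\tau_k^2/4$ for $k=0,\dots,K+1$.

*Proof.* Let $f(x)=\max\{ux-g:(g,u)\in\mathcal E\}$, so that $0\le f(x)\le x^2$. If $w_k=(1,-x_k)/\sqrt{1+x_k^2}$, then

$$
h_k=\big(1-f(x_k)\big)\big/\sqrt{1+x_k^2}.
$$

Since $\tau_0\le x_0\le2\tau_0$, we have $1-h_0\le6\tau_0^2\le\lambda^2/32$. By monotonicity and Theorem 4.3, every step is a short QP step. Also $w_k^Tw_*\ge h_k\ge\frac{31}{32}$, so every iterate has the stated form with $|x_k|\le\frac12$.

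Write $x=x_k$, $x'=x_{k+1}$, and $z=(1+g,u)$ in (3.1). We have $w^\circ=(1,-x')\sqrt{1+x^2}/(1+xx')$. The scalar product of (3.1) with $(x,1)$ gives

$$
\big(x(1+g)+u\big)(1+xx')=\big(1-f(x)\big)(x-x'),
$$

which rearranges to

$$
-xf(x)=x'\big(1+x^2-f(x)\big)+(xg+u)(1+xx'). \tag{6.3}
$$

Because $z\in\mathcal F(w_{k+1})$, we have $ux'-g=f(x')\ge0$. Thus $u^2/4\le g\le ux'$, which gives $|u|\le4|x'|$ and $|xg|\le4|x|x'^2\le|x'|$. Hence (6.3) implies

$$
|x|f(x)\le\tfrac54|x'|+\tfrac{25}4|x'|\le8|x'| .
$$

If $k\le K$ and $|x|\ge\tau_k$, then (6.2) gives $f(x)\ge\tau_k^2/2$, and so $|x'|\ge\tau_{k+1}$. By induction $|x_k|\ge\tau_k$ for $k\le K+1$. Finally, $1-h_k\ge1-(1+x_k^2)^{-1/2}\ge x_k^2/4$. □

### 6.2. A section of a polytope with few vertices

The following construction is modelled on that of Kwan, Sauermann and Zhao (2022).

**Lemma 6.2.** Let $p\ge0$, $R\ge1$ and $K=R(p+1)$. There is a polytope $\mathcal D\subset\mathbb R^2\times\mathbb R^p$, generated by $6R+p+3$ points $(g,u,y)$, whose section $\mathcal E=\{(g,u):(g,u,0)\in\mathcal D\}$ satisfies (6.2). All generators have $g\ge0$. Two of them are $(\tau_0^2,\pm2\tau_0,0)$. The others have $|u|\le2\tau_1$, and have $y\neq0$ if $p\ge2$.

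*Proof.* For $\sigma,\tau\ge0$ let $c(\sigma,\tau)=(\sigma\tau,\sigma+\tau)$ and $c(\tau)=c(\tau,\tau)$. For $\alpha>\beta\ge0$ define the concave function

$$
q_{\alpha\beta}(g,u)=g-\tfrac12(\alpha+\beta)|u|+\alpha\beta .
$$

Then

$$
q_{\alpha\beta}\big(c(\sigma,\tau)\big)=\tfrac12\big[(\sigma-\alpha)(\tau-\beta)+(\sigma-\beta)(\tau-\alpha)\big]. \tag{6.4}
$$

This is non-negative if $\sigma,\tau$ are both at least $\alpha$ or both at most $\beta$. It is negative if $\sigma\ge\alpha>\beta\ge\tau$.

*Grouping the edges.* Split $\tau_1,\dots,\tau_K$ into $R$ consecutive blocks, the $j$th being $\tau_{j,0}>\dots>\tau_{j,p}$. Let $\mathcal T_j$ be the triangle with corners $c(\tau_{j,0})$, $c(\tau_{j,p})$ and $c(\tau_{j,0},\tau_{j,p})$, which coincide if $p=0$. Since $c$ is symmetric and affine in each argument, $\mathcal T_j$ contains every $c(\tau_{j,i})$.

Put $\theta_j=\tau_{j,p}/2$. For $i=1,\dots,p$ define

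$$
\gamma_{i1}=1,\qquad\gamma_{i,j+1}=\gamma_{ij}\frac{\tau_{j,i-1}\tau_{j,i}}{\theta_j^2},\qquad
\ell_{ij}=\gamma_{ij}\,q_{\tau_{j,i-1}\tau_{j,i}},\qquad G_i=\min_{1\le j\le R}\ell_{ij}.
$$

Each $G_i$ is concave, and even in $u$. We claim that

$$
G_i=\ell_{ij}\quad\text{on }\mathcal T_j. \tag{6.5}
$$

Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the pairs defining $\ell_{ij}$ and $\ell_{i,j+1}$, and let $\theta=\theta_j$. Then $\alpha,\beta\ge2\theta$ and $\alpha',\beta'\le\theta/2$. After division by $\gamma_{ij}$, the values of the two functions at $c(\tau)$ are

$$
(\tau-\alpha)(\tau-\beta)\qquad\text{and}\qquad\alpha\beta\theta^{-2}(\tau-\alpha')(\tau-\beta').
$$

If $\tau\ge2\theta$, then $|\tau-\alpha|\le\alpha(\tau-\theta)/\theta\le\alpha(\tau-\alpha')/\theta$, and likewise for $\beta$. So the first value is at most the second. If $0\le\tau\le\theta/2$, then $\alpha|\tau-\alpha'|/\theta\le\alpha/2\le\alpha-\tau$, and likewise for $\beta$. So the second value is at most the first.

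Applying these comparisons to all adjacent blocks shows that $\ell_{ij}$ is the least of $\ell_{i1},\dots,\ell_{iR}$ at the first two corners of $\mathcal T_j$. At the third corner, (6.4) shows that $\ell_{ij}$ is negative and the others are non-negative. All these functions are affine on $\mathcal T_j$, so (6.5) follows.

*The polytope.* Write $G=(G_1,\dots,G_p)$. By (6.4), $G(c(\tau_k))\ge0$ for $0\le k\le K$, and all components of $G(0)$ are positive. Choose $M>\max_k\|G(c(\tau_k))\|_1$. The generators of $\mathcal D$ are:

- (a) the $6R$ points $(c,G(c))$, where $c$ is a corner of some $\mathcal T_j$ or its image under $u\mapsto-u$;
- (b) the point $(0,G(0))$ and the $p$ points $(0,-Me_i)$, where the $e_i$ are the coordinate vectors;
- (c) the two points $(\tau_0^2,\pm2\tau_0,0)$.

The assertions about $g$ and $|u|$ are immediate. If $p\ge2$, then (6.4) and (6.5) give $G_p>0$, $G_1>0$ and $G_1<0$ at the three respective corners of $\mathcal T_j$. So the points (a), like the points (b), have $y\ne0$.

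*Points of the section.* The hull of the points (b) contains the origin, and hence contains every $(0,-G(c(\tau_k)))$. By (6.5), $G$ is affine on each $\mathcal T_j$, so $(c(\tau_k),G(c(\tau_k)))\in\mathcal D$ for $1\le k\le K$. Taking midpoints gives $\frac12c(\tau_k)\in\mathcal E$. For $k=0$ the same follows from (c). By symmetry, $\mathcal E$ contains all the points listed in (6.2).

*Containment in the parabola.* Every generator $(c,y)$ satisfies $y\le G(c)$. By concavity this holds throughout $\mathcal D$, so $G\ge0$ on $\mathcal E$.

Let $\alpha>\beta$ be consecutive terms of $\tau_0,\dots,\tau_K,0$. If they belong to one block, then $G\ge0$ implies $q_{\alpha\beta}\ge0$ on $\mathcal E$. Otherwise (6.4) shows that $q_{\alpha\beta}(c)\ge0$ for every generator $(c,y)$, and again $q_{\alpha\beta}\ge0$ on $\mathcal E$. Any $(g,u)\in\mathcal E$ has $\beta\le|u|/2\le\alpha$ for one such pair, and then

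$$
g-\tfrac14u^2=q_{\alpha\beta}(g,u)+(\alpha-\tfrac12|u|)(\tfrac12|u|-\beta)\ge0.\qquad□
$$

### 6.3. Lower bounds

**Theorem 6.3.** Fix $\Delta>0$ and $n\ge2$.

(i) For every $m\ge n+8$ there are $m$ strictly separable points in $\mathbb R^n$, and a starting point with $h_0>0$, for which the number of QP steps is at least

$$
(n-1)\left\lfloor\frac{m-n-2}6\right\rfloor+2 .
$$

If $n\ge4$, the starting direction can be taken to join a nearest pair of points with opposite labels.

(ii) For all large $L$ there are strictly separable integer data in $\mathbb R^n$ of modulus at most $2^L$, and a starting point with $h_0>0$, for which the number of QP steps is at least $\log_3L-O(1)$. The constant depends only on $\Delta$.

**Remark 6.4.** The starting direction in (i) is the one recommended in Section 4.1 of Fletcher and Zanghirati (2010). Appending zero coordinates to the data and to $w_0$ does not affect the QP steps. Applying (i) in dimension $\min\{n,\lfloor m/2\rfloor\}$ therefore gives $\Omega(m\nu)$ steps for all $n\ge2$ and $m\ge16$.

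*Proof.* (i) Apply Lemma 6.2 with $p=n-2$ and $R=\lfloor(m-n-2)/6\rfloor$. For $\Lambda>0$ let

$$
\mathcal C_\Lambda=\{(1+g,u,\Lambda y):(g,u,y)\in\mathcal D\}.
$$

This polytope arises from $6R+n+2\le m$ data points, and we repeat a point if necessary to obtain $m$. Its optimal margin is $1$. Let $\phi_\Lambda$ be its function (2.1). We write $\phi$, $\psi_k$, $\mathcal W_k$, $w_k$, $h_k$ for the planar run of Lemma 6.1 on the section $\mathcal E$.

Since $\mathcal E\times\{0\}\subseteq\mathcal D$, we have $\phi_\Lambda(w,\xi)\le\phi(w)$ for all $w\in\mathbb R^2$ and $\xi\in\mathbb R^p$. Conversely, $\phi(w)$ is the value of a linear program over $\mathcal D$ with the constraint $y=0$. An optimal multiplier $\eta$ for that constraint satisfies

$$
\phi_\Lambda(w,\eta/\Lambda)=\phi(w)\qquad\text{for all }\Lambda>0. \tag{6.6}
$$

Start the algorithm for $\mathcal C_\Lambda$ at $w_0^\Lambda=(w_0,0)$. Among the generators, $ux_0-g$ is greatest at $(\tau_0^2,2\tau_0,0)$: there it is at least $\tau_0x_0$, and elsewhere it is at most $2\tau_1x_0$. This generator lies in the section, so $h_0^\Lambda=h_0>0$.

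We show by induction on $k$ that $w_k^\Lambda\to(w_k,0)$ and $h_k^\Lambda\to h_k$ as $\Lambda\to\infty$. Let $w^\circ$ solve the $k$th planar subproblem, and take $\eta$ as in (6.6) for $w=w^\circ$. Divide $(w^\circ,\eta/\Lambda)$ by its scalar product with $w_k^\Lambda$, which tends to $1$. Since the planar trust region is inactive, the result is feasible in the $k$th subproblem for $\mathcal C_\Lambda$ when $\Lambda$ is large. The optimal values of these subproblems therefore have lower limit at least $\psi_k(w^\circ)$.

Their solutions are bounded, by (2.3). If a sequence of them, with $\Lambda\to\infty$, converges to $(w,\xi)$, then $w\in\mathcal W_k$, and the corresponding values have upper limit at most

$$
\psi_k(w)-\tfrac12h_k\|\xi\|^2 .
$$

As $w^\circ$ is the unique maximizer of $\psi_k$ on $\mathcal W_k$, this forces $w=w^\circ$ and $\xi=0$. So the solutions converge to $(w^\circ,0)$ and the optimal values converge to $\psi_k(w^\circ)$. The values of $\phi_\Lambda$ at the solutions then converge to $\phi(w^\circ)$, and normalization completes the induction.

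By Lemma 6.1, for large $\Lambda$ we have $0<h_k^\Lambda<1$ for $k=0,\dots,K+1$. At least $K+2=(n-1)R+2$ QP steps are therefore taken.

If $n\ge4$, all plus points other than the two arising from (c) tend to infinity with $\Lambda$. For large $\Lambda$ these two are the nearest to the minus point, and $w_0^\Lambda$ points towards one of them.

(ii) It suffices to take $n=2$. The hull of $0$ and the points $(\tau_k^2,\pm2\tau_k)$, $0\le k\le K$, satisfies (6.2), so at least $K+2$ QP steps are taken. Multiplication by $\tau_K^{-2}$ turns the data into integers of modulus at most $4\tau_K^{-2}$. By (6.1), this is at most $2^L$ provided that $2\cdot3^K\log_2(4/\tau_0)\le L$. Take the largest such $K$. □

Lemma 6.1 and (6.1) also show that the order $3$ in (4.7) cannot be increased in any estimate whose constants depend only on $n\ge2$ and $\Delta$.

## 7. Additional issues

The condition $h_k\ge0$ for global optimality in Theorem 5.3 cannot be dropped, even for separable data. If $\mathcal C$ is the segment joining $(1,1)$ to $(1,-1)$ and $w_0=(-1,0)$, the algorithm terminates at once with $h_0=-1$, although $h_*=1$.

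A mild condition on the starting point excludes this behaviour. Suppose that $h_*>0$ and

$$
w_0^Tw_*\ge(1+\Delta^2)^{-1/2}. \tag{7.1}
$$

Then $w_*/(w_0^Tw_*)$ lies in $\mathcal W_0$, and $\phi$ is positive there. At most one LP step is taken, the algorithm finds the global solution, and (5.4) and (5.5) bound all the remaining steps.

If $w_0$ points along $v_i-v_j$, with $i\in\mathcal P$ and $j\in\mathcal M$, then $w_0^Tw_*\ge2h_*/\|v_i-v_j\|$. For $\Delta=10^5$, condition (7.1) thus holds whenever the gap $2h_*$ between the classes is at least $10^{-5}\|v_i-v_j\|$.

The bound (5.5) is small in practice. Data given in IEEE double precision become integers with $L=2098$ after scaling. With $\Delta=10^5$ and $n\le1000$, the exact algorithm takes at most $9+2+14=25$ QP steps on such data, whatever the number of points. For comparison, the largest count of inner iterations for a single SP tabulated by Fletcher and Zanghirati (2010) is 17.

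## 8. Conclusion

The finite termination observed by Fletcher and Zanghirati holds for all data and all starting points, with no change to their algorithm. For fixed $\Delta$ and $2\le n\le m$, the worst-case number of QP steps lies between constant multiples of $mn$ and $mn\log n$. For $L$-bit integer data in fixed dimension $n\ge2$, it is $\log_3L+O(1)$.

Two gaps remain. We do not know whether the logarithmic factor in (5.4), which comes from Lemma 5.2, can be removed. Also, without a condition such as (7.1), our bound on the number of LP steps is exponential, and we make no claim that it is sharp.
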